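# The Exact Mean-Square Growth Rate of Stochastic Source Seeking with Negative Bias Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the convergence theorem of Lin, Song, You and Krstic, for a unicycle with stochastic regulation of both velocities, can be strengthened to moment bounds valid for all time. We consider quadratic fields and a negative bias velocity, a sign that their theorem allows. For every perturbation time scale $\varepsilon$ and every initial state, we determine the exponential growth rate of the mean-square distance to the source. The rate is positive for every $\varepsilon$ on one side of an explicit threshold on the gains, and zero for small $\varepsilon$ on the other side. Whatever the gains, a moment of some order independent of $\varepsilon$ grows exponentially. For circular level sets we find the threshold for every moment order as $\varepsilon\to0$. For a nonnegative bias velocity, the upper bounds remain valid and the lower bounds hold for a specified class of initial states.

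## 1 Introduction

*Extremum seeking* allows a vehicle without position information to find the source of a scalar field. For a unicycle, one can tune the forward velocity [2], the angular velocity [3], or both [4]. Liu and Krstic replaced periodic probing by colored noise [5] and applied it to a vehicle of constant speed [6].

Lin, Song, You and Krstic [1] added the forward velocity law $v=V_c+b\xi$, where $\xi$ is the washout-filtered measurement, in order to remove overshoot. They proved local exponential convergence to a small attractor, on a time horizon that tends to infinity as the noise time scale $\varepsilon$ tends to zero. Their conditions allow either sign of the bias $V_c$, and several of their simulations use $V_c<0$. A physical vehicle runs with one fixed $\varepsilon$, so it is natural to ask whether its moments stay bounded for all time.

In this work we show that forward velocity regulation creates an instability which the local averaging analysis does not detect. Let the field be quadratic with coefficients $q_x,q_y$. Let $c$ be the steering gain, $h$ the washout frequency and $g$ the noise amplitude. For $V_c<0$ and every initial state, we compute the exponential growth rate of the mean-square distance exactly. It is positive for **every** $\varepsilon$ when

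$$ch<\vartheta(g)\,b^2(q_x+q_y),\qquad \vartheta(g)=\sum_{n\in\mathbb Z}e^{-n^2g^2},$$

and the constant $\vartheta(g)$ is sharp. This inequality is compatible with the stability conditions of [1]. No tuning with $V_c<0$ keeps all moments bounded. By contrast, the distance of the constant-speed vehicle in [6] grows at most linearly.

Recent source seeking results such as [7,8] give semi-global practical convergence for other, deterministic controllers. Lauand and Meyn [9] show that a discrete-time one-measurement optimizer can diverge on a quadratic objective, even with a washout filter. These works do not treat the present loop, and we know of no earlier exact moment growth rate for a stochastic source seeker.

Several ideas come from the probability literature. Noise that prevents blow-up is studied in [10,11], and heavy tails are obtained in [10]. We use perturbed test functions [12] at large values of the state, in the spirit of [13]. Diffusion limits for particles with random angular velocity are proved in [14], and local-time clocks arise for cellular flows in [15]. Our threshold for general moments is of the kind found by Breiman [16] for square-root boundaries. The main new step is an explicit corrector at the zeros of the demodulation signal.

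Section 2 describes the problem. Section 3 introduces a far-field system and treats elliptical and then circular level sets. Section 4 gives an example. The longer proofs are in the appendices.

## 2 Problem Description and Control Scheme

### 2.1 Control Scheme

We identify the plane with $\mathbb C$, with imaginary unit $j$ and Euclidean product "$\cdot$". Let $x=x_1+jx_2$ be the position of the vehicle center relative to the source, and let $u=e^{j\theta}$ be its heading. The sensor reads

$$J=f^*-Q(x+Ru),\qquad Q(x)=q_xx_1^2+q_yx_2^2 .$$

Put $\hat\theta=\theta-a\eta$, and let $e_\xi$ be the low-pass filter state minus $f^*$. The closed loop of [1] is

$$\dot x=(V_c+b\xi)u,\quad \dot{\hat\theta}=c\xi\sin\eta,\quad \dot e_\xi=h\xi,\quad \xi=-Q(x+Ru)-e_\xi, \tag{1}$$

$$d\eta=-\varepsilon^{-1}\eta\,dt+\sigma\,dW,\qquad \sigma^2=g^2/\varepsilon. \tag{2}$$

Here $W$ is a standard Brownian motion, $V_c\in\mathbb R$, and all other parameters are positive. The invariant density of $\eta$ is $\mu(\eta)=e^{-\eta^2/g^2}/(\sqrt\pi g)$. Initial states are deterministic.

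### 2.2 Problem Description

For $p>0$, let $\Gamma_p^+$ and $\Gamma_p^-$ be the upper and lower limits of

$$t^{-1}\log E\big(1+|x(t)|^p\big)\qquad\text{as }t\to\infty .$$

Our objective is to determine these rates.

Since $\dot e_\xi\le-he_\xi$, we have $e_\xi(t)\le e_0:=\max\{e_\xi(0),0\}$. Define

$$\ell=e_0-e_\xi\ge0,\qquad y=Q(x)-\ell,\qquad \rho^2=Q(x)+\ell .$$

We use $(x,\ell,\hat\theta,\eta)$ as the state. Then $\dot\ell=-h\xi$, and $\xi=-y+O(\rho)$ for $\rho\ge1$. Below, $C$ and $d$ denote large and small positive constants that may change from line to line.

Call an initial state *escaping* if the solution of (1) with $\eta\equiv0$, started from $(x(0),\hat\theta(0),e_\xi(0))$, blows up in finite time.

**Lemma 1.** *(i) If $V_c<0$, every initial state is escaping. For any $V_c$ and $e_\xi(0)$, a state with $x(0)=-De^{j\hat\theta(0)}$ is escaping when $D$ is large.*

*(ii) For an escaping state and any $\gamma>0$, there is a time $T$ such that, with positive probability, the solution exists on $[0,T]$ and satisfies $\rho>1/\gamma$, $\ell<\gamma\rho^2$ and $|\eta|<\gamma$ at time $T$.*

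**Proof.** When $\eta\equiv0$, the heading $u$ is constant. Write $x=x(0)+ru$. Then $e_\xi=e_\xi(0)+h(r-V_ct)/b$, so

$$\dot r=V_c-be_\xi(0)+hV_ct-hr-bQ\big(x(0)+(r+R)u\big).$$

If $V_c<0$, the right side is at most $-d(1+r^2)$ for large $t$. In the second case it is at most $-d(D+|r|)^2$ for $r\le0$ and $t\le1$. Both bounds force blow-up, which proves (i).

Blow-up is possible only with $r\to-\infty$. Then $Q(x)\asymp r^2$ while $\ell=O(|r|)$, so the inequalities in (ii) hold at some earlier time $T$. For each small $\nu>0$, the event $\sup_{[\nu,T]}|\eta|<\nu$ has positive probability. On compact sets, the vector field in (1) is Lipschitz uniformly in $\eta$ and differs from its value at $\eta=0$ by $O(\min\{1,|\eta|\})$. Gronwall's inequality gives (ii) when $\nu$ is small. ∎

## 3 Stability Analysis

### 3.1 Far-Field System

The generator of (1)–(2) is $\mathcal L=\mathcal L_0-\varepsilon^{-1}\eta\,\partial_\eta$, where

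$$\mathcal L_0=\tfrac{\sigma^2}{2}\partial_\eta^2+(V_c+b\xi)\,u\cdot\nabla+c\xi\sin\eta\,\partial_{\hat\theta}-h\xi\,\partial_\ell .$$

The operators $\nabla$ and $\Delta$ act on $x$. Let $\mathcal A=\frac{\sigma^2}{2}\partial_\eta^2-\varepsilon^{-1}\eta\,\partial_\eta$.

A continuous function $G$ is *piecewise smooth* if it is smooth on each closed strip $n\pi\le\eta\le(n+1)\pi$. For $\eta\in\pi\mathbb Z$, put $\mathcal KG=\frac{\sigma^2}{2}(\partial_\eta^+G-\partial_\eta^-G)$. The Itô–Tanaka formula gives

$$dG=\mathcal LG\,dt+\mathcal KG\,dL+\sigma\,\partial_\eta G\,dW, \tag{3}$$

where the increasing process $L$ is the sum of the occupation densities of $\eta$ at the points of $\pi\mathbb Z$. Relations involving $\mathcal K$ are understood on $\pi\mathbb Z$, and those involving $\mathcal L$ or $\mathcal A$ off $\pi\mathbb Z$.

Let $\Psi(\eta)=e^{\eta^2/(4g^2)}$. We use three classes of functions.

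- A *profile of degree $p$* is a smooth function $F(x,\ell)$ on $\{\ell\ge0,\ \rho>0\}$ with $F(rx,r^2\ell)=r^pF(x,\ell)$ for $r>0$. It must also be independent of $x$ on $\{y\le\tau\ell\}$ for some $\tau>0$.
- A *weight* is a piecewise smooth $\chi(\eta)$ with $|\mathcal K\chi|\le C\Psi$ and $|\chi^{(i)}|\le C(1+|\eta|)^i\Psi$ for $i=0,1,2$.
- A *test function of degree $p$* is a finite sum $U=\sum_iF_i\chi_i$ of profiles of degree $p$ times weights.

The far-field system is described by two operators, acting off and on $\pi\mathbb Z$ respectively:

$$\mathcal GU=\mathcal AU+hy\,\partial_\ell U,\qquad \mathcal JU=\mathcal KU+Ky\,\Delta U,\qquad K=\frac{\pi b^2}{2c}. \tag{4}$$

They have a simple interpretation. When $y$ is large, the vehicle runs rapidly around a circle of radius about $b/(c|\sin\eta|)$. The circle opens whenever $\sin\eta$ vanishes, and the vehicle is thrown in a nearly uniform direction. Thus $x$ diffuses on the clock $L$. The precise statement is the following proposition, proved in Appendix A.

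**Proposition 2.** *For all parameters and initial states, the solution is almost surely global, and $\Gamma_p^+<\infty$ for all $p>0$. Let $U$ be a test function of degree $p>0$, and let $\lambda,d>0$.*

*(i) If everywhere*
$$U\ge d\rho^p\Psi,\qquad \mathcal GU\le\lambda U-d\rho^p(1+\eta^2)\Psi,\qquad \mathcal JU\le-d\rho^p\Psi,$$
*then $\Gamma_p^+\le\lambda$ for every initial state.*

*(ii) Suppose that $U>0$ when $\ell=\eta=0$. Suppose also that on $\mathcal D=\{U\ge-d\rho^p\}$ the variable $\eta$ is bounded and*
$$y\ge0,\qquad \mathcal GU\ge\lambda U+d\rho^p,\qquad \mathcal JU\ge d\rho^p .$$
*Then $\Gamma_p^-\ge\lambda$ for every escaping initial state.*

We need a profile that approximates $\max\{y,0\}$. For $\tau\in(0,1)$, choose a smooth probability density $\varpi$ with compact support in $(0,\tau)$ and $r\varpi(r)\le\tau$. This is possible because $\int_0^\tau dr/r=\infty$. Set

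$$\Phi=\Phi_\tau=\int\max\{y,r\ell\}\,\varpi(r)\,dr .$$

This is a profile of degree 2, with $\Phi\asymp\rho^2$ and $\Phi\ge y$. It equals $y$ when $y\ge\tau\ell$, and is at most $\tau\ell$ otherwise. With $\kappa=K\Delta Q=\pi b^2(q_x+q_y)/c$, we have

$$Ky\Delta\Phi\le\kappa\Phi+C\tau\ell,\qquad hy\,\partial_\ell\Phi\le-h\Phi+2h\tau\ell, \tag{5}$$

where $C$ is independent of $\tau$. The first bound follows from $\Delta\Phi=\Delta Q\int_0^{y/\ell}\varpi+\varpi(y/\ell)|\nabla Q|^2/\ell$. The second uses $|\partial_\ell\Phi|\le1$, together with $\partial_\ell\Phi>0$ for $y\le0$. We fix $N=\Phi_{1/2}$.

We also use the weights $\Psi_\alpha=\Psi e^{-\alpha|\sin\eta|}$, $\alpha\ge0$. Differentiation gives

$$\mathcal K\Psi_\alpha=-\sigma^2\alpha\Psi_\alpha,\qquad \mathcal A\Psi_\alpha\le\varepsilon^{-1}\Big(C-\frac{\eta^2}{4g^2}\Big)\Psi_\alpha, \tag{6}$$

where $C$ depends only on $g$ and an upper bound for $\alpha$.

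### 3.2 Growth Rates for Elliptical Level Sets

Let $\|\cdot\|$ be the norm of $L^2(\mu)$, and put $B(\chi)=\sum_n\chi(n\pi)^2\mu(n\pi)$. Define

$$\Lambda_\varepsilon(k)=\sup_{\|\chi\|=1}\Big\{kB(\chi)-\frac{g^2}{2\varepsilon}\|\chi'\|^2\Big\}, \tag{7}$$

where $\chi$ ranges over compactly supported Lipschitz functions. By Poisson summation, $m:=\sum_n\mu(n\pi)=\vartheta(g)/\pi$.

**Lemma 3.** *The function $\Lambda_\varepsilon$ is finite and continuous, and $\Lambda_\varepsilon(0)=0$. For $k\ge0$, we have $\Lambda_\varepsilon(k)\ge km$ and $\Lambda_\varepsilon(k)\to km$ as $\varepsilon\to0$. If $k\ge0$ and $\lambda>\Lambda_\varepsilon(k)$, there is a weight $\chi\ge d\Psi$ with*

$$\mathcal A\chi\le\lambda\chi-d(1+\eta^2)\Psi,\qquad \mathcal K\chi\le-k\chi-d\Psi. \tag{8}$$

**Proof.** Integration by parts gives $\|\eta\chi\|\le C(\|\chi\|+\|\chi'\|)$. Hence

$$B(\chi)\le\pi^{-1}\|\chi\|^2+\int|(\chi^2\mu)'|\le C\|\chi\|\big(\|\chi\|+\|\chi'\|\big).$$

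Thus (7) is finite and may be taken over $H^1(\mu)$. It is convex in $k\in\mathbb R$, hence continuous. The choice $\chi=1$ gives $\Lambda_\varepsilon(k)\ge km$ and $\Lambda_\varepsilon(0)=0$. As $\varepsilon\to0$, near-maximizers satisfy $\|\chi'\|\to0$. By the Gaussian Poincaré inequality they approach $\pm1$ in $H^1(\mu)$, which gives the limit.

For (8), choose $k'>k$ and $\lambda'$ with $\Lambda_\varepsilon(k')<\lambda'<\lambda$. Let $\chi_0$ be the even solution of

$$\mathcal A\chi_0=\lambda'\chi_0,\qquad \mathcal K\chi_0=-k'\chi_0,\qquad \chi_0(0)=1 .$$

If $\chi_0$ had a zero, truncating it at its first zeros would give $\Lambda_\varepsilon(k')\ge\lambda'$. So $\chi_0>0$. For any cutoff $\zeta$,

$$k'B(\zeta\chi_0)-\tfrac{\sigma^2}{2}\|(\zeta\chi_0)'\|^2=\lambda'\|\zeta\chi_0\|^2-\tfrac{\sigma^2}{2}\|\zeta'\chi_0\|^2 .$$

If $\chi_0\in L^2(\mu)$, widening the cutoff gives the same contradiction. Therefore $\chi_0/\Psi_\alpha$ is unbounded, where $\alpha=k'/\sigma^2$.

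By (6), the Wronskian $\mu(\chi_0'\Psi_\alpha-\chi_0\Psi_\alpha')$ is continuous, and is nondecreasing for large $\eta$. It must therefore be positive at some large $n\pi$. Let $\chi=\chi_0$ on $[-n\pi,n\pi]$, and continue it by the matching multiple of $\Psi_\alpha$. The sign of the Wronskian gives $\mathcal K\chi\le-k'\chi$ at the junctions. Also $\mathcal A\chi\le\min\{\lambda',C-d\eta^2\}\chi$. These bounds imply (8). ∎

**Theorem 4.** *Consider (1)–(2) with any $\varepsilon>0$. For every $V_c$ and every initial state,*

$$\Gamma_2^+\le\max\{0,\Lambda_\varepsilon(\kappa)-h\}. \tag{9}$$

*Suppose that $V_c<0$, or more generally that the initial state is escaping. Then*

$$\lim_{t\to\infty}\frac1t\log E\big(1+|x(t)|^2\big)=\max\Big\{0,\ \Lambda_\varepsilon\Big(\frac{\pi b^2(q_x+q_y)}{c}\Big)-h\Big\}. \tag{10}$$

*Under the same assumption, for every integer $n\ge1$,*

$$\Gamma_{2n}^-\ge\Lambda_\varepsilon(\kappa_n)-nh\ge m\kappa_n-nh, \tag{11}$$

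*where $\kappa_n=n\kappa+4Kn(n-1)\min\{q_x,q_y\}$.*

**Proof.** *Upper bound.* Let $\lambda>\max\{0,\Lambda_\varepsilon(\kappa)-h\}$. Apply (8) to the pairs $(\kappa,\lambda+h)$ and $(0,\lambda)$, and call the resulting weights $\chi_1$ and $\chi_2$. Put

$$U=\Phi_\tau\chi_1+\sqrt\tau\,\ell\chi_2 .$$

By (5) and $y\le\Phi$,

$$\mathcal JU\le-d(\Phi+\sqrt\tau\ell)\Psi+C\tau\ell\Psi,$$
$$\mathcal GU-\lambda U\le-d(1+\eta^2)(\Phi+\sqrt\tau\ell)\Psi+C(\sqrt\tau\Phi+\tau\ell)\Psi .$$

Here $d$ and $C$ are independent of $\tau$. For small $\tau$ the positive terms are absorbed, and Proposition 2(i) gives (9).

*Lower bound.* Since $\Gamma^-_{2n}\ge0$, it suffices to consider $0<\lambda<\Lambda_\varepsilon(\kappa_n)-nh$. Choose $k'<\kappa_n$ close to $\kappa_n$, and a large integer $M$. Then the problem (7) with $k=k'$, restricted to functions supported in $[-M\pi,M\pi]$, has value $\lambda'\ge\lambda+nh$.

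Its maximizer $\chi$ is the principal Dirichlet eigenfunction. Inside the interval, $\chi>0$, $\mathcal A\chi=\lambda'\chi$ and $\mathcal K\chi=-k'\chi$. Normalize $\max\chi=1$ and extend $\chi$ by zero. For small $\nu>0$, put

$$U=\Phi_\tau^n(\chi-\nu)-\nu^2\ell^n,\qquad \tau^n\le\nu^2/2 .$$

Where $\chi\le\nu/2$ or $y\le\tau\ell$, the ratio $U/\rho^{2n}$ is bounded above by a negative constant. Hence, for small $d$, we have $|\eta|<M\pi$ and $\Phi=y>\tau\ell$ on $\mathcal D$.

Because $|\nabla Q|^2\ge4\min\{q_x,q_y\}\,y$, we have $Ky\Delta(y^n)\ge\kappa_ny^n$ on $\mathcal D$. Therefore

$$\mathcal JU\ge y^n\big[\kappa_n(\chi-\nu)-k'\chi\big].$$

For small $\nu$, the bracket is positive at the finitely many points of $\pi\mathbb Z$ inside the interval. In particular $\chi(0)>\nu$. By Young's inequality, on $\mathcal D$,

$$\begin{aligned}\mathcal GU-\lambda U&=y^n\big[(\lambda'-nh-\lambda)\chi+\nu(nh+\lambda)\big]+\nu^2\big[\lambda\ell^n-nhy\ell^{n-1}\big]\\&\ge(\nu\lambda-C\nu^2)y^n+\tfrac12\nu^2\lambda\ell^n .\end{aligned}$$

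Choosing $\nu$ and then $d$ small, we can apply Proposition 2(ii). This proves (11). The case $n=1$, together with (9), gives (10). ∎

The rate (10) does not depend on the probing amplitude $a$, the sensor offset $R$, or the size of the negative bias. Combining Theorem 4 with Lemma 3 gives the following restrictions on parameter selection.

**Corollary 5.** *Let $V_c<0$ and $\bar\kappa=m\kappa=\vartheta(g)b^2(q_x+q_y)/c$. The following hold for every initial state.*

*(i) If $h<\bar\kappa$, then $\Gamma_2^-\ge\bar\kappa-h>0$ for every $\varepsilon$. If $h>\bar\kappa$, then $\Gamma_2^+=0$ for all small $\varepsilon$.*

*(ii) For any gains there is an integer $n$, independent of $\varepsilon$, such that $\Gamma_{2n}^->0$ for every $\varepsilon$.*

Some restriction on the initial state is necessary when $V_c\ge0$. For $q_x=q_y=q$, put $z=q|x|^2+e_\xi+qR^2-(V_c+hR)/b$ and $v=V_c+b\xi$. Then (1) gives

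$$\dot z=-\frac{vz}{R}-\frac{v^2}{bR}-\frac{hV_c}{b}.$$

If $V_c\ge0$ and $z(0)\le0$, then $z\le0$ for all time. It follows that $q|x|^2\le C+\ell$ and $\dot\ell\le C(1+\sqrt\ell)$. Hence $|x(t)|\le C(1+t)$ on every path.

### 3.3 Growth Rates for Circular Level Sets

For circular level sets we can locate the threshold for every moment. Let $T_\beta$ be Tricomi's confluent hypergeometric function with parameters $(-\beta,1)$, where $\beta>0$. We use three standard facts [17, §§13.2, 13.7, 13.9].

- It solves $\zeta T''+(1-\zeta)T'+\beta T=0$.
- As $\zeta\to\infty$, $\zeta^{-\beta}T_\beta(\zeta)$ has an asymptotic series in $1/\zeta$ with leading term 1, which may be differentiated termwise.
- It has $\lceil\beta\rceil$ positive zeros.

Let $\zeta_\beta$ be the largest zero. For example, $\zeta_1=1$ and $\zeta_2=2+\sqrt2$.

**Theorem 6.** *Let $q_x=q_y=q$, so that $\bar\kappa=2\vartheta(g)b^2q/c$. Fix $p>0$ and all parameters except $\varepsilon$.*

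*(i) If $h<\zeta_{p/2}\bar\kappa$ and the initial state is escaping, then $\liminf_{\varepsilon\to0}\Gamma_p^->0$.*

*(ii) If $h>\zeta_{p/2}\bar\kappa$, then $\lim_{\varepsilon\to0}\Gamma_p^+=0$ for every $V_c$ and every initial state.*

**Proof.** See Appendix B. ∎

For circular level sets and negative bias, the stability condition of [1] is $\bar V_c^l<V_c<0$, where $\bar V_c^l$ does not involve $c$. Thus for **every** $p>0$ there are parameters satisfying that condition for which the $p$th moment grows exponentially for all small $\varepsilon$.

## 4 Numerical Example

Take $q=1.5$, $R=0.1$, $a=2$, $g=1$ and $b=h=2$, as in the circular example of [1]. Then $\bar V_c^l\approx-0.64$, so $V_c=-0.0005$ satisfies its stability condition for every $c$. Here $\vartheta(1)\approx1.7726$ and $\bar\kappa\approx21.27/c$.

With $c=5$, the mean-square distance grows at an exponential rate above $2.25$, for every $\varepsilon$ and every initial state.

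The simulations of [1] use $c=500$, for which $h/\bar\kappa\approx47.01$. The mean-square rate is then zero for small $\varepsilon$. Still, at our negative bias, (11) shows that the moment of order 96 grows exponentially for every $\varepsilon$.

## 5 Conclusion

For quadratic fields and negative bias velocity, we have found the exact mean-square growth rate of the source seeker of [1]. Its convergence theorem cannot be extended to all-time bounds on all moments in this range. A mean-square bound requires the additional condition $ch\ge\vartheta(g)b^2(q_x+q_y)$.

These results take $t\to\infty$ at fixed $\varepsilon$, so they are consistent with [1]. We have not estimated when the growth becomes visible. It also remains open whether typical paths diverge, and whether moments with zero growth rate are bounded.

## Appendix A. Proof of Proposition 2

### A.1 An Airy-Type Equation

Define

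$$w(s)=\int_0^\infty e^{-jks-k^3/3}\,dk .$$

Integration by parts gives

$$w''-jsw=-1,\qquad w^{(i)}(s)=O\big((1+|s|)^{-1-i}\big). \tag{A.1}$$

In particular, $(sw)'=-jw'''$. This identity and Plancherel's theorem yield

$$\int_{\mathbb R}(sw)'\,ds=0,\qquad \int_{\mathbb R}|w'|^2ds=2\pi\int_0^\infty k^2e^{-2k^3/3}dk=\pi. \tag{A.2}$$

**Lemma A.1.** *Let $n\in\{0,2\}$ and $\gamma>0$. Let $f:\mathbb R\to\mathbb C$ be continuous, with $s^2f(s)\to0$ as $|s|\to\infty$. There is a continuous, compactly supported $Z$, smooth on both closed half-lines, such that*

$$|Z''-jnsZ+f|\le\frac{\gamma}{1+s^2}\qquad(s\ne0).$$

*The jump of $Z'$ at zero is $\int f$ if $n=0$, and is zero if $n=2$.*

**Proof.** Give the space of such $f$ the norm $\sup(1+s^2)|f|$. Its dual consists of measures $\mathfrak m$ with $\int(1+s^2)^{-1}d|\mathfrak m|<\infty$. If $\mathfrak m$ annihilates $Z''-jnsZ$ for all $Z\in C_c^\infty$, then $\mathfrak m''=jns\,\mathfrak m$.

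For $n=2$, the Fourier transform of $\mathfrak m$ solves a first-order equation and is a multiple of $e^{k^3/6}$. Since it is tempered, it vanishes. The Hahn–Banach theorem gives the claim.

For $n=0$, $\mathfrak m$ has an affine density, which must be constant by integrability. Hahn–Banach then gives the claim when $\int f=0$. In general, take $Z_0=\frac12(\int f)|s|\zeta(s)$, with a smooth cutoff $\zeta$ equal to one near zero. Its classical second derivative is continuous and has integral $-\int f$. Apply the previous case to $f+Z_0''$ and add $Z_0$. ∎

### A.2 The Corrector

**Lemma A.2.** *Let $F$ be a profile of degree $p>0$, and let $\nu>0$. There is a piecewise smooth $\tilde F(x,\ell,\hat\theta,\eta)$ such that, for all large $\rho$ and all $\hat\theta,\eta$,*

$$|\tilde F-F|\le\nu\rho^p,\qquad \mathcal K\tilde F\le Ky\Delta F+\nu\rho^p,$$
$$\mathcal L_0\tilde F+\rho^{1/4}|\partial_\eta\tilde F|\le hy\,\partial_\ell F+\nu\rho^p .$$

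*The function $\tilde F$ and its derivatives up to order two are bounded by a polynomial in $\rho$.*

**Proof.** Choose $\tau\in(0,1)$ such that $F$ and $N$ are independent of $x$ on $\{y\le2\tau\ell\}$. Put

$$Y=\Phi_\tau,\qquad \delta=\Big(\frac{\sigma^2}{2cY}\Big)^{1/3},\qquad s=\frac{\sin\eta}{\delta},\qquad \omega=\frac1{\delta(1+s^2)} .$$

For large $\rho$, we have $\delta\asymp\rho^{-2/3}$ and $\delta/2\le\omega\le1/\delta$. We write $\approx$ for equality up to $o(1)\rho^p(1+\omega)$, uniformly as $\rho\to\infty$.

*Step 1: a corrected position.* Define

$$X=x-\frac{b}{c\delta}\,w(s)\,u,\qquad F^0=F(X,\ell).$$

Then $X-x=O(\rho^{2/3})$. Using (A.1), $\partial_\eta u=jau$ and $\cos^2\eta=1-\delta^2s^2$, we obtain

$$\partial_\eta X=-\frac{b\cos\eta}{c\delta^2}\,w'u+O(\rho^{1/3}\omega^{1/2})=O(\rho^{2/3}\omega),$$
$$\tfrac{\sigma^2}{2}\partial_\eta^2X=-bYw''u+O(\rho^{2/3}\omega),$$
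$$c\xi\sin\eta\,\partial_{\hat\theta}X=-b\xi(1+w'')u .$$

Adding the last two expressions to $\mathcal L_0x=(V_c+b\xi)u$ gives

$$V_cu-b(\xi+Y)w''u+O(\rho^{2/3}\omega).$$

On $\{y>\tau\ell\}$ we have $Y=y$ and $\xi+Y=O(\rho)$, so this sum is $O(1+\rho^{2/3}\omega)$.

The remaining part of $\mathcal L_0X$ comes from the dependence of $\delta$ on $Y$. On the same set,

$$\frac{\partial X}{\partial Y}=-\frac{b\,(sw)'u}{3c\delta Y},\qquad \mathcal L_0Y=-bY\,u\cdot\nabla Q+O(\rho^2).$$

Consequently,

$$\mathcal L_0X=\frac{b^2}{3c\delta}(u\cdot\nabla Q)\,(sw)'u+O(1+\rho^{2/3}\omega)\qquad(y>\tau\ell).$$

On $\{y\le\tau\ell\}$ we have $\ell\asymp\rho^2$ and $Q(X)-Q(x)=O(\rho^{5/3})$. For large $\rho$, the spatial derivatives of $F$ therefore vanish there at both $x$ and $X$.

Replacing $X$ by $x$ in a derivative of $F$ of homogeneity degree $p'$ costs $O(\rho^{p'-1/3})$. The chain rule now gives, on both sets,

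$$\mathcal L_0F^0\approx hy\,\partial_\ell F+\delta^{-1}G,\qquad \partial_\eta F^0=O(\rho^{p-1/3}\omega), \tag{A.3}$$

where

$$G=\frac{b^2}{3c}(u\cdot\nabla Q)\,\nabla F\cdot\big((sw)'u\big)+\frac{b^2y}{c}\,\nabla^2F[w'u,w'u].$$

*Step 2: removing $G$.* Since $G$ is a real quadratic form in the unit vector $u$, it is a finite sum

$$G=\operatorname{Re}\sum_iA_i(x,\ell)f_i(s)u^{n_i},\qquad n_i\in\{0,2\}.$$

The $f_i$ are continuous and $O(|s|^{-4})$. The $A_i$ are smooth, homogeneous of degree $p$, and vanish for $y\le2\tau\ell$.

The terms with $n_i=0$ make up the average of $G$ over $u$, which is

$$\frac{b^2}{6c}\nabla F\cdot\big((sw)'\nabla Q\big)+\frac{b^2y}{2c}|w'|^2\Delta F .$$

By (A.2), its integral over $s$ is $Ky\Delta F$.

Take $Z_i$ from Lemma A.1 for $(n_i,f_i,\gamma)$, and set

$$F^1=\frac{2\delta}{\sigma^2}\operatorname{Re}\sum_iA_iZ_i(s)u^{n_i}.$$

Then $F^1=O(\delta\rho^p)$, and the jump conditions give $\mathcal KF^1=Ky\Delta F$ exactly.

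On the support of $F^1$, the variable $s$ is bounded, $\omega\asymp\rho^{2/3}$, and $\xi=-Y+O(\rho)$. The $x$ and $\ell$ derivatives contribute $O(\rho^{p+1/3})$ to $\mathcal L_0F^1$, and $\partial_\eta F^1=O(\rho^p)$. Since $2cY\delta^3=\sigma^2$, the other derivatives give

$$\mathcal L_0F^1\approx\delta^{-1}\operatorname{Re}\sum_iA_i\,(Z_i''-jn_isZ_i)\,u^{n_i}.$$

Together with (A.3), this shows that

$$\mathcal L_0(F^0+F^1)+\rho^{1/4}|\partial_\eta(F^0+F^1)|\le hy\,\partial_\ell F+C_1\gamma\rho^p\omega+o(1)\rho^p(1+\omega), \tag{A.4}$$

where $C_1$ is independent of $\gamma$.

*Step 3: absorbing the error.* Let $N^0=N(X,\ell)\asymp\rho^2$. Step 1 applied to $N$ gives

$$\mathcal L_0N^0=O\big(\rho^2(1+\omega)\big),\qquad \partial_\eta N^0=O(\rho^{5/3}\omega).$$

Define

$$F^2=H(N^0,|\sin\eta|),\qquad H(r,S)=r^{p/2-1/3}\log(1+r^{1/3}S).$$

At $(r,S)=(N^0,|\sin\eta|)$, direct differentiation gives

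$$|H|+|rH_r|+|r^2H_{rr}|\le C\rho^p\delta\log\rho,$$
$$|H_S|+|rH_{rS}|\le\frac{C\rho^p}{1+|s|},\qquad -C\rho^p\omega\le H_{SS}\le-d\rho^p\omega .$$

We also have $(1+|s|)^{-1}\le C\rho^{-1/3}(1+\omega)$ and $\omega\sin^2\eta\le\delta$. The chain rule therefore yields

$$\mathcal L_0F^2\approx\tfrac{\sigma^2}{2}H_{SS}\le-d_2\rho^p\omega,\qquad \rho^{1/4}|\partial_\eta F^2|\approx0 .$$

Moreover, $\mathcal KF^2=\sigma^2(N^0)^{p/2}\le C_2\rho^p$. The constants $d_2$ and $C_2$ do not depend on $\gamma$.

Set $\tilde F=F^0+F^1+(\nu/C_2)F^2$, and choose $\gamma$ with $C_1\gamma\le d_2\nu/(2C_2)$. For large $\rho$, the negative multiple of $\rho^p\omega$ absorbs all terms containing $\omega$ in (A.4). Also $\tilde F-F=o(\rho^p)$. The three inequalities follow. Finally, cut $\tilde F$ off smoothly on a bounded range of $\rho$. The polynomial bounds follow from the formulas. ∎

**Lemma A.3.** *For a test function $U$ of degree $p>0$ and any $\nu>0$, there are a piecewise smooth $\tilde U$ and a constant $C$ such that*

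$$|\tilde U-U|\le\nu\rho^p\Psi+C\Psi^2,\qquad \mathcal K\tilde U\le\mathcal JU+\nu\rho^p\Psi+C\Psi^2,$$
$$\mathcal L\tilde U\le\mathcal GU+\nu\rho^p(1+\eta^2)\Psi+C\Psi^2 .$$

**Proof.** Writing $F\chi=F(\chi+C\Psi)+(-F)C\Psi$, we may assume that all weights satisfy $\chi_i\asymp\Psi$. Put $\tilde U=\sum_i\tilde F_i\chi_i$, with a sufficiently small error in Lemma A.2. For each term,

$$\mathcal L(\tilde F\chi)=\chi\mathcal L_0\tilde F+(\sigma^2\chi'-\varepsilon^{-1}\eta\chi)\,\partial_\eta\tilde F+\tilde F\mathcal A\chi,\qquad \mathcal K(\tilde F\chi)=\chi\mathcal K\tilde F+\tilde F\mathcal K\chi .$$

The coefficient of $\partial_\eta\tilde F$ is at most $C(1+|\eta|)\chi$ in absolute value. Lemma A.2 thus gives the bounds where $\rho^{1/4}\ge C'(1+|\eta|)$, for a large $C'$. Elsewhere, every term is bounded by $\Psi$ times a polynomial in $|\eta|$, hence by $C\Psi^2$. ∎

### A.3 Upper Bounds and Global Existence

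Assume the hypotheses of Proposition 2(i). Take $\tilde U$ with small $\nu$, and set

$$P=\tilde U+A\Psi^2e^{-|\sin\eta|}+A' .$$

The function $\mathcal A(\Psi^2e^{-|\sin\eta|})$ is bounded above, and $\mathcal K(\Psi^2e^{-|\sin\eta|})=-\sigma^2\Psi^2$. Choosing $A$ and then $A'$ large gives

$$P\ge\tfrac d2\rho^p,\qquad \mathcal LP\le\lambda P,\qquad \mathcal KP\le0 .$$

By (3), $e^{-\lambda t}P$ is a nonnegative local supermartingale up to the explosion time. The probability that $\rho$ reaches $r$ by time $t$ is thus at most $Ce^{\lambda t}r^{-p}$, so there is no explosion. Fatou's lemma gives

$$E\rho(S)^p\le Ce^{\lambda t}\quad\text{for all stopping times }S\le t. \tag{A.5}$$

This proves part (i).

By (6), the function $U=N^{p/2}\Psi_\alpha$ satisfies the hypotheses of (i) when $\alpha$ and then $\lambda$ are large. Hence solutions are always global, and (A.5) holds for every $p>0$ with some finite $\lambda$.

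### A.4 Lower Bounds

Assume the hypotheses of Proposition 2(ii). By homogeneity and compactness, $U\ge d_1\rho^p$ for some $d_1>0$ when $\ell/\rho^2$ and $|\eta|$ are small.

Apply Lemma A.3 to $-U$ with a small error, and let $\hat U$ be the negative of the result. Since $\eta$ is bounded on $\mathcal D$, there is $\rho_1$ such that on $\mathcal D\cap\{\rho\ge\rho_1\}$,

$$|\hat U-U|\le\tfrac12\min\{d,d_1\}\rho^p,\qquad \mathcal L\hat U\ge\lambda\hat U,\qquad \mathcal K\hat U\ge0 .$$

Let $A\ge0$ be an upper bound for $\hat U$ on $\mathcal D\cap\{\rho=\rho_1\}$.

Start the process in $\mathcal O=\{U>-d\rho^p,\ \rho>\rho_1\}$ and stop it on exit. By (3), the stopped process $e^{-\lambda t}(\hat U-A)$ is a local submartingale. It is a true submartingale, because (A.5) with exponent $2p$ gives uniform integrability on bounded time intervals.

At the exit time, $\hat U-A\le0$. Inside $\mathcal O$, we have $\hat U\le C|x|^p$ because $y\ge0$. Hence

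$$E|x(t)|^p\ge C^{-1}e^{\lambda t}\,(\hat U-A)\big|_{t=0}.$$

By Lemma 1(ii), an escaping initial state leads with positive probability to $\mathcal O\cap\{\hat U\ge A+1\}$ at a fixed time. The Markov property gives $\Gamma_p^-\ge\lambda$. ∎

## Appendix B. Proof of Theorem 6

### B.1 Averaging the Far-Field System

For a profile $F$ of degree $p$, let $\mathcal HF=y(Km\Delta F+h\,\partial_\ell F)$. Define $\chi_*$ by $\chi_*(0)=0$ and

$$\frac{g^2}{2}\mu(\eta)\chi_*'(\eta)=\sum_{n\pi>\eta}\mu(n\pi)-m\int_\eta^\infty\mu .$$

The right side is $O(\mu(\eta))$ in both tails, since $\sum_n\mu(n\pi)=m$. Thus $\chi_*$ is a weight, $|\chi_*|\le C|\eta|$, and

$$\mathcal A(\varepsilon\chi_*)=m,\qquad \mathcal K(\varepsilon\chi_*)=-1 .$$

Given $\nu>0$, put

$$U[F]=F+\varepsilon\chi_*\big(Ky\Delta F+\nu N^{p/2}\big)+\varepsilon^2\Psi_{A\varepsilon}N^{p/2},$$

where $A$ is chosen so that $Ag^2N^{p/2}\ge Ky\Delta N^{p/2}+\rho^p$.

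Considering $|\eta|\le\varepsilon^{-1/2}$ and its complement separately gives $\varepsilon|\chi_*|=o(1)(1+\varepsilon^2\Psi)$, uniformly as $\varepsilon\to0$. By (6),

$$\mathcal K\Psi_{A\varepsilon}=-Ag^2\Psi,\qquad \varepsilon^2\mathcal A\Psi_{A\varepsilon}\le C\varepsilon-d\varepsilon(1+\eta^2)\Psi .$$

Substitution in (4) shows that, for all small $\varepsilon$,

$$\begin{aligned}U[F]&\ge F-\nu N^{p/2}+d\varepsilon^2\Psi\rho^p,\\ \mathcal GU[F]&\le\mathcal HF+2m\nu N^{p/2}-d\varepsilon(1+\eta^2)\Psi\rho^p,\\ \mathcal JU[F]&\le-d(1+\varepsilon^2\Psi)\rho^p .\end{aligned} \tag{B.1}$$

Now let $\beta=p/2$ and $z=Q/\ell$. For $F=\ell^\beta f(z)$,

$$\mathcal HF=(z-1)\ell^\beta\big[\bar\kappa(zf''+f')+h(\beta f-zf')\big]. \tag{B.2}$$

The bracket vanishes for $f_0(z)=T_\beta(hz/\bar\kappa)$. By the asymptotic series, $\ell^\beta f_0(Q/\ell)$ extends smoothly and positively to $\ell=0$, $x\ne0$.

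### B.2 Below the Threshold

If $h<\zeta_\beta\bar\kappa$, the largest zero of $f_0$ exceeds 1. This zero is simple, so $f_0(z_1)<0$ for some $z_1>1$. Choose $\gamma>0$ with $f_0(z_1)+\gamma z_1^\beta<0$.

Set $f=f_0+\gamma z^\beta$ for $z\ge z_1$. Extend $f$ smoothly so that it is negative on $[0,z_1]$ and constant on $[0,(1+z_1)/2]$. Then $F=\ell^\beta f(z)$ is a profile, and for some $d_0>0$,

$$F\le-d_0\rho^p\quad(z\le z_1),\qquad \mathcal HF=\gamma\bar\kappa\beta^2yQ^{\beta-1}\ge d_0\rho^p\quad(z\ge z_1).$$

Let $U=-U[-F]$, with $\nu$ and then $\varepsilon$ small. By (B.1), for small $d$ the set $\mathcal D$ lies in $\{z>z_1\}$ and has bounded $\eta$. On $\mathcal D$,

$$\mathcal GU\ge\tfrac12d_0\rho^p,\qquad \mathcal JU\ge d\rho^p,\qquad U\le C_0\rho^p,$$

where $C_0$ is independent of $\varepsilon$. At $\ell=\eta=0$ we have $U=F-\varepsilon^2N^{p/2}>0$. Proposition 2(ii) applies with $\lambda=d_0/(4C_0)$, which is independent of $\varepsilon$. This proves (i).

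### B.3 Above the Threshold

If $h>\zeta_\beta\bar\kappa$, then $f_0>0$ on $[1,\infty)$. Take the positive profile

$$F=\ell^\beta f_0(1+\Phi_\tau/\ell)=\ell^\beta f(z).$$

We evaluate (B.2) on three ranges.

- For $z\ge1+\tau$, we have $f=f_0$ and $\mathcal HF=0$.
- For $z\le1$, $f$ is a positive constant and $\mathcal HF\le0$.
- For $1\le z\le1+\tau$, the quantities $f$, $1/f$ and $f'$ are bounded uniformly in $\tau$. The bound $r\varpi(r)\le\tau$ gives $(z-1)|f''|\le C\tau$.

Hence $\mathcal HF\le C\tau F$ everywhere, with $C$ independent of $\tau$.

Given $\lambda>0$, choose $\tau$ with $C\tau\le\lambda/2$. Then choose $\nu$ with $(2m+\lambda)\nu N^{p/2}\le\lambda F/2$. By (B.1), $U[F]$ satisfies the hypotheses of Proposition 2(i) for all small $\varepsilon$. Thus $\limsup_{\varepsilon\to0}\Gamma_p^+\le\lambda$, which proves (ii). ∎
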